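# Counting Shots in Quantum Neural Networks: Limits of Measurement Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

You, Chakrabarti, Chen and Wu showed that a quantum neural network (QNN) with a Pauli measurement and labels $\pm1$ has loss $\Omega(1/t^2)$ under gradient flow. They also showed that scaling the measurement by $\gamma>1$ can restore exponential convergence. We ask how much of this gain survives when cost is counted in measurement shots. Our setting has pure inputs in dimension $d$, an ansatz that begins with a Haar-random unitary unknown to the optimizer, and one bit per shot.

For every training set, every scale and every adaptive optimizer, the expected loss after $N$ shots is $\Omega(\min\{1,d^2/N^2\})$. For fixed $\gamma>1$ it is $\Omega(1/N)$. For an over-parameterized QNN with one sample, the optimal number of shots for error $\epsilon$ is asymptotically
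$$\frac{d^2}{s}+\frac{s}{\epsilon^2},\qquad s=\gamma^2-1+2\epsilon .$$
This holds with leading constant one, uniformly in $\gamma$, for large $d$, small $\epsilon$ and small failure probability. The best scale is $\gamma^2\approx1+d\epsilon$. For $m\le d/2$ orthogonal samples, $m$ times this formula is tight up to constants if $\gamma$ is bounded or $\epsilon\le1/d$. For one sample we also find the exact optimal loss over all traceless observables and all joint measurements of $N$ copies. It again decays as $1/N^2$.

## 1 Introduction

A quantum neural network predicts a label by applying a parameterized circuit to an input state and reporting the expectation of an observable. Convergence theory usually treats these expectations as known exactly. A device only returns random outcomes, so the cost of training is the number of circuit executions, or *shots*.

**Measurement scaling.** You, Chakrabarti, Chen and Wu [1] proved that with a Pauli measurement and labels $\pm1$, the square loss under gradient flow is at least $1/(c_0+c_1t)^2$. The cause is a kernel that vanishes as the predictions approach their labels. Their remedy is to multiply the output by $\gamma>1$. For one sample, the kernel in the over-parameterized limit is then $2(\gamma^2-\hat y^2)$, where $\hat y$ is the prediction. The loss decays exponentially, at a rate that grows without bound in $\gamma$.

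**The price of a large kernel.** The quantity $\gamma^2-\hat y^2$ is also the variance of one shot of the scaled measurement. Whatever speeds up the flow therefore adds noise. This observation alone does not limit an optimizer, which may query the circuit anywhere and reuse all past outcomes. We show that it leads to a trade-off that binds every optimizer.

**Contributions.** We use the random ansatz of [1] with one-bit shots, as specified in Section 2. For a root-mean-square error $\epsilon$, define
$$s=\gamma^2-1+2\epsilon,\qquad \Psi=\frac{d^2}{s}+\frac{s}{\epsilon^2}\ \ge\ \frac{2d}{\epsilon}. \tag{1}$$

In Section 3 we prove that every optimizer needs $\Omega(\Psi)$ shots on every training set of pure states, and $\Omega(m\Psi)$ shots on $m$ orthogonal states (Theorem 3.2). So an inverse-square law in the number of shots holds at every scale.

In Section 4 we prove matching upper bounds for over-parameterized circuits. For one sample, single-shot stochastic gradient steps followed by a calibration attain $\Psi$ with the same leading constant (Theorem 4.2). For large $d$, small $\epsilon$ and small failure probability, the optimal costs are:

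| Scale | Shots for one sample |
|---|---|
| $\gamma=1$ | $d^2/(2\epsilon)$ |
| fixed $\gamma>1$ | $d^2/(\gamma^2-1)+(\gamma^2-1)/\epsilon^2$ |
| best choice, $\gamma^2=1+(d-2)\epsilon$ | $2d/\epsilon$ |

The exponential gain in flow time thus becomes a factor of at most about $d/4$ in shots. At high precision the ranking by flow time is reversed: a fixed $\gamma>1$ has quadratically worse dependence on $1/\epsilon$ than $\gamma=1$.

Theorem 4.3 treats many orthogonal samples. Theorem 4.4 takes up the question in [1] about other spectra. For one sample, no traceless observable improves the exponent $2$, even with joint measurements of all copies.

**Connections to previous works.** Zhang et al. [2, 3] classify noiseless convergence by the position of the labels in the spectrum of the observable. Liu, Lin and Jiang [4] and Girardi and De Palma [5] analyze noisy gradient descent with a nearly frozen kernel. Kardashin and Antipin [6] relate readout variance to the structure of the observable. These works do not give lower bounds for all optimizers.

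Arrasmith et al. [7] show that barren plateaus force exponential precision on gradient-free methods. The closest precedent for our model is Harrow and Napp [8], who prove that stochastic gradient descent is optimal up to constants for a family of one-local Hamiltonians. Lower bounds for tomography with few outcomes appear in [9, 10]. They do not imply ours, since fitting a label does not require learning the state. We know of no earlier result that determines the dependence on $\gamma$ or the optimal scale.

Our lower bound uses the integration by parts behind the van Trees inequality [11], together with a bound on the trace of the Fisher information in the spirit of [12, 13]. The upper bounds draw on single-shot gradient descent [14], overlap-maximizing step sizes in online learning [15], and the Robbins–Monro method [16].

## 2 Preliminaries

**Quantum neural networks.** Let $d$ be even, and let $\mathcal R$ be the set of $d\times d$ Hermitian matrices with $M^2=I$ and $\operatorname{tr}M=0$. This is the unitary orbit of a Pauli measurement $M_0$. The training set consists of pure states $\rho_1,\dots,\rho_m$ with labels $y_j\in\{\pm1\}$.

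The ansatz is $W(\theta)U_0$, where $U_0$ is Haar random and independent of $W$. The periodic ansatz of [1] has this form, with
$$W(\theta)=U_pe^{-i\theta_pH}\cdots U_1e^{-i\theta_1H}$$
for independent Haar-random $U_l\in SU(d)$ and a nonzero traceless Hermitian $H$. Write $U_0\rho_jU_0^\dagger=v_jv_j^\dagger$ and $M=W(\theta)^\dagger M_0W(\theta)$. At scale $\gamma\ge1$, the predictions and loss are
$$\hat y_j=\gamma\,v_j^\dagger Mv_j,\qquad L=\frac1{2m}\sum_{j=1}^m(\hat y_j-y_j)^2 .$$

**Trainers.** A *trainer* may know everything except $U_0$. In one *shot* it chooses an index $j$ and a matrix $T\in\mathcal R$, and receives $b\in\{\pm1\}$ with mean $v_j^\dagger Tv_j$. Its choices may be adaptive and randomized. After $N$ shots it outputs some $M\in\mathcal R$.

This covers every optimizer that learns only from the measurement outcomes of the QNN, for any number $p$ of parameters. It also describes a known circuit trained on quantum data of unknown orientation. Conversely, the periodic ansatz almost surely realizes all of $\mathcal R$ once $p$ is large enough (Lemma B.2). Every trainer can then be run on it.

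**Accuracy.** A trainer is *$(\epsilon,\delta)$-accurate* if some event $\mathcal G$ of probability at least $1-\delta$ satisfies $\mathbb E[2L\,\mathbf 1_{\mathcal G}]\le\epsilon^2$. This includes guarantees in expectation and guarantees with high probability. Let $N^\star(\epsilon,\delta)$ be the least number of shots used by such a trainer.

**Other notations.** We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean or Frobenius norm. The constants $C,c_0>0$ are absolute and may change between occurrences. The effective sample size is
$$m_{\rm eff}=\max\Big\{1,\ \frac{m}{2\|\sum_j\rho_j\|}\Big\}.$$
For orthogonal states, $m_{\rm eff}\ge m/2$.

## 3 Limits of Measurement Scaling

We begin with a constraint on the distribution of the final residual. Let $j$ be an independent uniform index, and put
$$r=1-y_j\hat y_j,\qquad V=\gamma^2-(1-r)^2\ge0 .$$
Thus $2V$ is a diagonal entry of the asymptotic kernel of [1].

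**Lemma 3.1 (Constraint on the residual).** *For every $N$-shot trainer and every continuous, piecewise $C^1$ function $h$,*
$$\frac N{m_{\rm eff}}\ \ge\ \mathbb E\big[\,2Vh'(r)+2d(1-r)h(r)-Vh(r)^2\,\big]. \tag{2}$$
*This remains true if the shots may use any Hermitian $T$ with $\|T\|\le1$.*

The proof is in Appendix A.1. The trace of the Fisher information of a shot is a kernel entry divided by a variance. For Pauli shots this ratio is $2$ wherever it is defined, so adaptivity cannot increase it.

A constant $h$ gives the cost $d^2/s$ of moving the prediction to the label. A linear $h$ gives the cost $s/\epsilon^2$ of concentrating it there. The cross terms cancel to leading order, so the two costs add.

**Theorem 3.2 (Shot lower bound).** *Consider any training set of pure states with labels $\pm1$, any even $d$ and any $\gamma\ge1$.*

*(a) If $0<\epsilon\le1/2$ and $\mathbb E[2L]\le\epsilon^2$, then $N\ge c_0\,m_{\rm eff}\Psi$.*

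*(b) Every $(\epsilon,\delta)$-accurate trainer satisfies*
$$N\ge\big(1-C\tau^{2/5}\big)\,m_{\rm eff}\Psi,\qquad \tau=\epsilon+\delta+1/d .$$

**Corollary 3.3 (Inverse-square law at every scale).** *In the same setting, every $N$-shot trainer has*
$$\mathbb E L\ \ge\ c_0\min\Big\{1,\ \frac{m_{\rm eff}^2d^2}{N^2}+\frac{m_{\rm eff}(\gamma^2-1)}{N}\Big\}.$$
*If the trainer may choose $\gamma\ge1$ after seeing the outcomes, then still $\mathbb EL\ge c_0\min\{1,m_{\rm eff}^2d^2/N^2\}$.*

Both statements are proved in Appendix A.

## 4 Optimal Training of Over-parameterized QNNs

**A single-shot version of the asymptotic dynamics.** Take one sample $v$ with label $+1$. A *random direction at* $M\in\mathcal R$ is
$$T=\begin{pmatrix}0&Q^\dagger\\ Q&0\end{pmatrix},$$
written in the two eigenspaces of $M$, with $Q$ Haar random in $U(d/2)$. Since $T$ anticommutes with $M$, we have $M\cos\eta+T\sin\eta\in\mathcal R$ for every $\eta$.

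Start from $M_0$. At step $t$, measure a fresh random direction $T_t$ at $M_t$ once, obtain $b_t$, and set
$$M_{t+1}=M_t\cos\eta_t+b_tT_t\sin\eta_t . \tag{3}$$
Given $v$ and $M_t$, the mean of $b_tT_t$ is $[M_t,[M_t,vv^\dagger]]/(2d)$. This is the direction of the asymptotic dynamics of [1]. We choose $\eta_t\in[0,\pi/2]$ by
$$x_0=0,\quad w_t=1-x_t^2,\quad x_{t+1}=\sqrt{x_t^2+w_t^2/d^2},\quad \cos\eta_t=\frac{x_t}{x_{t+1}} . \tag{4}$$

**Lemma 4.1 (Concentration of the single-shot dynamics).** *For $d\ge48$, $n\ge0$ and $\kappa>0$, we have $x_n^2/w_n\ge n/d^2$ and*
$$\Pr\Big[\,|v^\dagger M_nv-x_n|>\frac{\kappa w_n}{\sqrt d}\Big]\le\frac{48}{\kappa^2}+\frac{32(1+\ln d)}d .$$

Our trainer runs (3) until the scaled prediction slightly exceeds its target. It then tunes one rotation angle.

**Theorem 4.2 (Sharp constant for one sample).** *Let $m=1$. For all $\alpha,\delta\in(0,1)$ there is $\tau_0>0$ such that, whenever $\epsilon+1/d\le\tau_0$,*
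$$N^\star(\epsilon,\delta)\le(1+\alpha)\Psi\qquad\text{for every }\gamma\ge1 .$$
*Together with Theorem 3.2(b), this gives $N^\star/\Psi\to1$, uniformly in $\gamma$, when first $\epsilon+1/d\to0$ and then $\delta\to0$.*

The table in Section 1 follows from (1). The function $\Psi$ is invariant under $s\mapsto d^2\epsilon^2/s$. Hence scaling lowers $\Psi$ exactly when $2\epsilon<s<d^2\epsilon/2$.

**Many samples.** We next consider orthogonal inputs, as in the experiments of [1].

**Theorem 4.3 (Orthogonal training sets).** *For $m\le d/2$ orthogonal pure states with any labels $\pm1$, any $\gamma\ge1$ and $0<\epsilon\le1/2$,*
$$N^\star(\epsilon,e^{-d})\le Cm(\Psi+d^2).$$

Here $\Psi\ge d^2/\gamma^2$, and $\Psi\ge2d^2$ if $\epsilon\le1/d$. So for large $d$ and small $\epsilon$ we obtain $N^\star=\Theta(m\Psi)$ in two regimes: bounded $\gamma$, and $\epsilon\le1/d$ with arbitrary $\gamma$. In the second regime, the cost at the best scale is $\Theta(md/\epsilon)$.

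**Arbitrary spectra and joint measurements.** One might hope to escape the inverse-square law by using another observable, or by extracting more than one bit per copy. For one sample the optimum over all such strategies can be computed exactly. We require trace zero to exclude the constant predictor.

**Theorem 4.4 (Exact optimum over traceless observables).** *Let $v\in\mathbb C^d$ be Haar random, with $d\ge2$ and $N\ge1$. Over all procedures that measure $v^{\otimes N}$ and output a traceless Hermitian $A$,*
$$\min\mathbb E(v^\dagger Av-1)^2=\frac{a}{1+a},\qquad a=\frac{d^2(N+1)}{(d-1)N^2(N+d+1)} .$$
*If $A$ must lie in $\gamma\mathcal R$, the expectation is at least $\frac{\gamma^2}{N+d+1}-\frac1{N+d}$.*

Richer measurements therefore improve the dependence on $d$, but both exponents of $N$ in Corollary 3.3 persist.

## 5 Limitations and Outlook

Our lower bounds count copies of states that are unknown to the trainer. They do not apply to classical simulation of a fully known instance, or to coherent access to a state preparation and its inverse. Our upper bounds count only shots. They use the known gates to convert a matrix in $\mathcal R$ into parameters, and we do not bound the depth or classical time this requires.

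For growing $m$, our bounds do not match when $1\ll\gamma\ll d\epsilon$. Closing this gap and finding matching upper bounds for non-orthogonal data remain open.

## References

1. X. You, S. Chakrabarti, B. Chen, X. Wu. Analyzing convergence in quantum neural networks: deviations from neural tangent kernels. arXiv:2303.14844.
2. B. Zhang, J. Liu, X.-C. Wu, L. Jiang, Q. Zhuang. Dynamical transition in controllable quantum neural networks with large depth. arXiv:2311.18144.
3. B. Zhang, J. Liu, L. Jiang, Q. Zhuang. Quantum-data-driven dynamical transition in quantum learning. arXiv:2410.01955.
4. J. Liu, Z. Lin, L. Jiang. Laziness, barren plateau, and noise in machine learning. arXiv:2206.09313.
5. F. Girardi, G. De Palma. Trained quantum neural networks are Gaussian processes. arXiv:2402.08726.
6. A. Kardashin, K. Antipin. On measurement-dependent variance in quantum neural networks. arXiv:2601.08029.
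7. A. Arrasmith, M. Cerezo, P. Czarnik, L. Cincio, P. Coles. Effect of barren plateaus on gradient-free optimization. *Quantum*, 2021.
8. A. Harrow, J. Napp. Low-depth gradient measurements can improve convergence in variational hybrid quantum-classical algorithms. arXiv:1901.05374.
9. A. Lowe, A. Nayak. Lower bounds for learning quantum states with single-copy measurements. arXiv:2207.14438.
10. J. Acharya, A. Dharmavarapu, Y. Liu, N. Yu. Pauli measurements are not optimal for single-copy tomography. *STOC*, 2025.
11. R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
12. R. Gill, S. Massar. State estimation for large ensembles. *Phys. Rev. A*, 2000.
13. L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.
14. R. Sweke et al. Stochastic gradient descent for hybrid quantum-classical optimization. *Quantum*, 2020.
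15. O. Kinouchi, N. Caticha. Optimal generalization in perceptrons. *J. Phys. A*, 1992.
16. H. Robbins, S. Monro. A stochastic approximation method. *Ann. Math. Statist.*, 1951.
17. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
18. M. Hayashi. Asymptotic estimation theory for a finite-dimensional pure state model. *J. Phys. A*, 1998.

## Appendix A: Proofs for Section 3

### A.1 Proof of Lemma 3.1

**Calculus on the unitary group.** Let $(E_k)$ be a Frobenius-orthonormal basis of the Hermitian matrices. Define
$$\partial_k\phi(U_0)=\tfrac{d}{dt}\phi(e^{itE_k}U_0)\big|_{t=0},$$
and form $\nabla$, $\operatorname{div}$ and $\Delta$ from these derivatives. Haar invariance gives $\int\partial_k\phi=0$ for Lipschitz $\phi$.

Let $g=v_j^\dagger Tv_j$. Then $\partial_kg=\operatorname{tr}(E_k\,i[v_jv_j^\dagger,T])$. Using $\sum_kE_kBE_k=\operatorname{tr}(B)I$, we get
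$$|\nabla g|^2=2(v_j^\dagger T^2v_j-g^2),\qquad \Delta g=-2dg+2\operatorname{tr}T. \tag{5}$$

**Information in $N$ shots.** Condition on the trainer's internal randomness. A transcript $b\in\{\pm1\}^N$ then determines all queries and the output $M$. Its likelihood is $\ell_b=\prod_t(1+b_tg_t)/2$, where $g_t=v_{j_t}^\dagger T_tv_{j_t}$. The score is
$$Z=\nabla\ln\ell_b=\sum_{t=1}^N\frac{b_t\nabla g_t}{1+b_tg_t}.$$
Given $U_0$, the summands are martingale differences. By (5), each has conditional second moment $|\nabla g_t|^2/(1-g_t^2)\le2$. If $g_t=\pm1$, the summand is almost surely zero. Hence $\mathbb E|Z|^2\le2N$.

Let $X$ be a Lipschitz vector field that may depend on $b$. Integrating by parts for each $b$ gives $\mathbb E\langle Z,X\rangle=-\mathbb E\operatorname{div}X$. Here we use that $\nabla\ell_b=0$ wherever $\ell_b=0$. Expanding $\mathbb E|Z-X|^2\ge0$ yields
$$2N\ge\mathbb E\big[-2\operatorname{div}X-|X|^2\big]. \tag{6}$$

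**The test field.** Put $q_j=y_j\hat y_j$, $r_j=1-q_j$, $V_j=\gamma^2-q_j^2$ and $\Lambda=m/m_{\rm eff}$. By (5), $|\nabla q_j|^2=2V_j$ and $\Delta q_j=-2dq_j$. We claim that for all real $h_j$,
$$\Big|\sum_jh_j\nabla q_j\Big|^2\le2\Lambda\sum_jh_j^2V_j. \tag{7}$$

If $\Lambda=m$, this is Cauchy–Schwarz. Otherwise $\Lambda=2\|\sum_j\rho_j\|$. Let $z_j=(\gamma M-\hat y_jI)v_j$. Then $|z_j|^2=V_j$ and $\gamma[M,v_jv_j^\dagger]=z_jv_j^\dagger-v_jz_j^\dagger$. So the left side of (7) is at most
$$4\Big|\sum_jh_jy_jz_jv_j^\dagger\Big|^2\le4\Big\|\sum_j\rho_j\Big\|\sum_jh_j^2V_j,$$
which proves the claim.

Take $X=\Lambda^{-1}\sum_jh(r_j)\nabla q_j$. For each transcript, $r_j$ is a nonconstant analytic function of $U_0$, so $h'(r_j)$ is defined almost surely. We have
$$-\operatorname{div}X=\Lambda^{-1}\sum_j\big(2V_jh'(r_j)+2dq_jh(r_j)\big).$$
Substituting this and (7) into (6) gives (2). ∎

### A.2 Proof of Theorem 3.2

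Write $n=N/m_{\rm eff}$.

**Part (a).** Optimizing (2) over scalar multiples of $h$ gives
$$n\,\mathbb E[Vh^2]\ge\big(\mathbb E[Vh'+d(1-r)h]\big)^2. \tag{8}$$
Since $\mathbb Er^2\le\epsilon^2$, we have $\mathbb EV\le s$. The choice $h=1$ gives $n\ge d^2/(4s)$. This proves (a) when $s\le16d\epsilon$.

Suppose $s>16d\epsilon$, and let $h(r)$ be $r$ clipped to $[-2\epsilon,2\epsilon]$. The event $|r|<2\epsilon$ has probability at least $3/4$. On it, $V\ge s-8\epsilon\ge3s/4$. Therefore
$$\mathbb E[Vh'+d(1-r)h]\ge\tfrac9{16}s-d(\epsilon+\epsilon^2)\ge s/3 .$$
Also $\mathbb E[Vh^2]\le4\epsilon^2s$. By (8), $n\ge s/(36\epsilon^2)\ge\Psi/72$.

**Part (b).** We may assume $\tau\le1$. Set $\kappa=\tau^{-1/5}$, so that $1\le\kappa\le d$ and $\kappa\epsilon\le1$. By (1),
$$1/\epsilon\le\Psi/d,\qquad d/s\le\Psi/d,\qquad d\le\epsilon\Psi. \tag{9}$$
Write $u=r/\epsilon$ and $V=s+D$, where $D=2\epsilon(u-1)-\epsilon^2u^2$.

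First consider $h_0=d/s+u/\epsilon$. Its integrand in (2) is exactly
$$F_0=\Psi+(1-u^2)\frac s{\epsilon^2}-D\frac{d^2}{s^2}+R,$$
where
$$R=D\Big(\frac{2-u^2}{\epsilon^2}-\frac{2du}{s\epsilon}\Big)-\frac{2\epsilon ud^2}s-2du^2 .$$
We have $-D\ge2\epsilon(1-u)\ge\epsilon(1-u^2)$. For $|u|\le2\kappa$ we also have $|D|\le C\kappa\epsilon$, and (9) gives $|R|\le C\kappa^3\tau\Psi$. Put $B=s/\epsilon^2+\epsilon d^2/s^2$, which is at most $\Psi$ because $s\ge2\epsilon$. Then
$$F_0\ge\Psi+B(1-u^2)-C\kappa^3\tau\Psi\qquad(|u|\le2\kappa). \tag{10}$$

Now take $h=\chi h_0$. The cutoff $\chi$ equals $1$ for $|u|\le\kappa$, vanishes for $|u|\ge2\kappa$, and is linear in between. Let $F$ be the integrand in (2) for this $h$.

For $|u|<\kappa$ we have $F=F_0$, and for $|u|>2\kappa$ we have $F=0$. In between, $V\ge0$ and $\chi^2\le\chi$ give
$$F\ge\chi F_0-\frac{2V|h_0|}{\kappa\epsilon}\ge-Bu^2-C\Psi .$$
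The last step uses (9), (10), $V\le s+C\kappa\epsilon$ and $|h_0|\le d/s+2\kappa/\epsilon$. In all three regions, therefore,
$$F\ge\Psi+B\big(1-\min\{u^2,4\kappa^2\}\big)-C\Psi\,\mathbf 1_{|u|>\kappa}-C\kappa^3\tau\Psi .$$

Accuracy implies $\mathbb E\min\{u^2,4\kappa^2\}\le1+4\kappa^2\delta$ and $\Pr[|u|>\kappa]\le\kappa^{-2}+\delta$. Hence
$$n\ge\mathbb EF\ge\big(1-C\kappa^{-2}-C\kappa^3\tau\big)\Psi .$$
Both error terms are $O(\tau^{2/5})$. ∎

### A.3 Proof of Corollary 3.3

Let $\epsilon^2=\mathbb E[2L]$, which is positive because $r$ has no atoms. If $\epsilon>1/2$ there is nothing to prove. Otherwise apply Theorem 3.2(a), with $\Psi\ge2d/\epsilon$ and $\Psi\ge(\gamma^2-1)/\epsilon^2$.

If $\gamma$ is chosen adaptively, condition on the transcript and the internal randomness. The integration by parts holds for each transcript separately. So Lemma 3.1 and Theorem 3.2(a) hold under the posterior, with $2N$ replaced by the conditional mean $J$ of $|Z|^2$.

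We may assume $\epsilon\le1/4$. With probability at least $3/4$, the conditional mean of $2L$ is at most $4\epsilon^2$, and then $J\ge c_0m_{\rm eff}d/\epsilon$. The claim follows from $\mathbb EJ\le2N$. ∎

## Appendix B: Proofs for the upper bounds

### B.1 Proof of Lemma 4.1

By (4), $w_{t+1}=w_t(1-w_t/d^2)$. Thus $1/w_{t+1}\ge1/w_t+1/d^2$, which gives $x_n^2/w_n\ge n/d^2$.

**One step.** Let $f_t=v^\dagger M_tv$ and $g_t=v^\dagger T_tv$. If $v_\pm$ are the components of $v$ in the eigenspaces of $M_t$, then $g_t=2\operatorname{Re}(v_-^\dagger Qv_+)$. Conditionally on $v$ and the past,
$$\mathbb E[b_tg_t]=\mathbb E[g_t^2]=\frac{4|v_+|^2|v_-|^2}d=\frac{1-f_t^2}d. \tag{11}$$
By (4), $\sin\eta_t=w_t/(dx_{t+1})$ and $x_{t+1}=x_t\cos\eta_t+(w_t/d)\sin\eta_t$. So the error $e_t=f_t-x_t$ satisfies
$$e_{t+1}=\mu_te_t+\xi_t,\qquad \mu_t=\cos\eta_t-\frac{(2x_t+e_t)\sin\eta_t}d .$$
Here $\xi_t$ is conditionally centered, with variance at most $S_t(1-f_t^2)/d$, where $S_t=\sin^2\eta_t$.

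Put $\beta=w_t/d^2$ and $\lambda=\beta/x_{t+1}^2$. Since $x_{t+1}\ge1/d$ and $w_t+x_{t+1}^2\ge1$,
$$\lambda\le1,\qquad S_t=\lambda w_t,\qquad \frac{\sin\eta_t}d\le\lambda\le S_t+\beta .$$
Also $2x_t\sin\eta_t/d=2\beta\cos\eta_t$. If $|e_t|\le1/4$, then, using $\beta\le1/8$,
$$|\mu_t|\le\Big(1-\frac{S_t}2\Big)(1-2\beta)+\frac{S_t+\beta}4\le1-\beta-\frac{S_t+\beta}8\le(1-\beta)\Big(1-\frac\lambda8\Big). \tag{12}$$

**The error stays below $1/4$.** Let $\mathcal E_t$ be the event that $|e_k|\le1/4$ for all $k<t$. We have $\mathbb Ee_0^2=1/(d+1)$ and
$$\sum_{t\ge0}S_t\le1+\sum_{t\ge1}\ln\frac{x_{t+1}^2}{x_t^2}\le1+2\ln d .$$
Stop $e_t$ when it first leaves $[-1/4,1/4]$. By (12), the stopped process has second moment at most $(2+2\ln d)/d$. Hence $\Pr[\mathcal E_n^c]\le32(1+\ln d)/d$.

**The relative error.** Let $a_t=\mathbb E[e_t^2\mathbf 1_{\mathcal E_t}]/w_t^2$. Combining (12) with $1-f_t^2\le w_t+2|e_t|$ and $w_{t+1}=(1-\beta)w_t$ gives
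$$a_{t+1}\le\Big(1-\frac\lambda8\Big)a_t+\frac{2\lambda}d\big(1+2\sqrt{a_t}\big).$$
For $d\ge48$, induction gives $a_t\le48/d$. Markov's inequality completes the proof. ∎

### B.2 A helper lemma for calibration

**Lemma B.1.** *Let $0<\alpha\le1/10$, $0<z<1$, $w_*=1-z^2$ and $0<\omega\le\alpha w_*$. Let $\mathcal I=[z-\omega,z+\omega]^m$. Suppose $G:\mathcal I\to[-1,1]^m$ is $C^1$ and satisfies*
$$\max_j|G_j(c)-c_j|\le\omega,\qquad \|G'(c)-I\|\le\alpha\qquad(c\in\mathcal I).$$
*Suppose that a query at $c$ returns $b\in\{\pm1\}^m$ with mean $G(c)$. Then $n$ queries suffice to find $c\in\mathcal I$ with*
$$\frac1m\mathbb E|G(c)-z\mathbf 1|^2\le(1+15\alpha)\frac{w_*}n .$$

*Proof.* The map $c\mapsto c-G(c)+z\mathbf 1$ sends $\mathcal I$ into itself. By Brouwer's theorem, $G(c^*)=z\mathbf 1$ for some $c^*\in\mathcal I$.

Let $k=t+1/(\alpha^2w_*)$. Start at $c^{(0)}=z\mathbf 1$, query $c^{(t)}$, and set
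$$c^{(t+1)}=\operatorname{Proj}_{\mathcal I}\big(c^{(t)}-(b^{(t)}-z\mathbf 1)/k\big).$$
Put $D_t=\mathbb E|c^{(t)}-c^*|^2/m$. At a query point $c$ we have $\mathbb E(b_j-z)^2=w_*+2z(z-G_j(c))$. The projection is nonexpansive, so the Jacobian bound gives
$$D_{t+1}\le\Big(1-\frac{2(1-\alpha)}k\Big)D_t+\frac{w_*+2(1+\alpha)\sqrt{D_t}}{k^2}.$$

We claim that $D_t\le Aw_*/k$, where $A=1+10\alpha$. This holds at $t=0$ because $D_0\le\omega^2$. If it holds at $t$, then $\sqrt{D_t}\le\alpha w_*\sqrt A$. Since $(1-2\alpha)A\ge1+2\alpha(1+\alpha)\sqrt A$, we obtain
$$D_{t+1}\le Aw_*(k^{-1}-k^{-2})\le Aw_*/(k+1).$$
Finally, $G$ is $(1+\alpha)$-Lipschitz and $(1+\alpha)^2A\le1+15\alpha$. ∎

### B.3 Proof of Theorem 4.2

We may take the label to be $+1$, since $\mathcal R=-\mathcal R$. It suffices to use $(1+C\alpha)\Psi$ shots for each $\alpha\le1/10$. Throughout, $\epsilon+1/d$ is sufficiently small in terms of $\alpha$ and $\delta$.

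**Target and budget.** Let $\nu=0$ if $\epsilon\le\alpha s$, and $\nu=(1-\alpha)\epsilon$ otherwise. Put $z=(1-\nu)/\gamma$ and $w_*=1-z^2$. In both cases,
$$(1-2\alpha)s\le\gamma^2w_*\le s .$$
Define
$$n_1=\Big\lceil\frac{(1+\alpha)d^2}{(1-2\alpha)s}+\alpha\Psi\Big\rceil,\qquad n_2=\Big\lceil\frac{(1+15\alpha)s}{(\epsilon-\nu)^2}\Big\rceil .$$
If $\nu>0$, then $n_2\le3/(\alpha^4s)+1\le\alpha d^2/s+1$. So $n_1+n_2\le(1+C\alpha)\Psi$ in both cases.

**First stage.** Run (3) for $n_1$ steps. Write $x=x_{n_1}$, $w=w_{n_1}$ and $f=v^\dagger M_{n_1}v$. Lemma 4.1 gives $x^2/w\ge(1+\alpha)z^2/w_*$, so
$$x^2-z^2=x^2w_*-z^2w\ge\alpha x^2w_*/2 . \tag{13}$$
In particular $z<x$ and $w<w_*$. Since $n_1\ge2\alpha d/\epsilon$, we also have
$$dx^2\ge\frac{dn_1}{n_1+d^2}\ge\min\{d/2,\ \alpha/\epsilon\}. \tag{14}$$

Draw one more random direction $T$ at $M_{n_1}$, and put $g=v^\dagger Tv$ and $\kappa=11/\sqrt\delta$. Let $\mathcal G$ be the event
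$$|f-x|\le\kappa w/\sqrt d,\qquad |g|\le\kappa\sqrt{w/d}.$$
The first inequality implies $1-f^2\le3w$. By Lemma 4.1 and (11),
$$\Pr[\mathcal G^c]\le51/\kappa^2+32(1+\ln d)/d\le\delta .$$

**Second stage.** Set $\omega=\alpha xw_*/12$. For $|c-z|\le\omega$, (13) and $z<x\le1$ imply
$$\alpha w_*/4\le1-c^2/x^2\le2w_* .$$
Define
$$M(c)=\frac cxM_{n_1}+\sqrt{1-\frac{c^2}{x^2}}\;T\in\mathcal R,\qquad G(c)=v^\dagger M(c)v .$$
On $\mathcal G$,
$$|G(c)-c|\le\frac{3\kappa w_*}{\sqrt d},\qquad |G'(c)-1|\le\frac{3\kappa}{x\sqrt{\alpha d}} .$$
By (14) we may assume $x\sqrt d\ge36\kappa\alpha^{-3/2}$. Then Lemma B.1 applies.

Use it with $n_2$ shots and output $M(c)$. Conditionally on $\mathcal G$, the root-mean-square distance from $\gamma G(c)$ to $1-\nu$ is at most $\epsilon-\nu$. Its root-mean-square distance to the label is therefore at most $\epsilon$. ∎

### B.4 Proof of Theorem 4.3

Put $z=(1-\epsilon/2)/\gamma$ and $w_*=1-z^2$, so that $s/4\le\gamma^2w_*\le s$. Condition on $U_0$.

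**Rough estimates of the states.** For each $j$, take $n_1$ shots with independent Haar-random $T_t\in\mathcal R$, and let $\bar T_j=n_1^{-1}\sum_tb_tT_t$. The second Haar moment gives
$$\mathbb E\bar T_j=\frac d{d^2-1}\Big(v_jv_j^\dagger-\frac Id\Big).$$
For a fixed unit vector $u$, the variable $b_tu^\dagger T_tu$ has the same absolute value as $u^\dagger T_tu$. By concentration on the sphere, its sub-Gaussian norm is at most $C/\sqrt d$. Hoeffding's inequality and a $1/4$-net of size $9^{2d}$ (see [17]) give
$$\|\bar T_j-\mathbb E\bar T_j\|\le C/\sqrt{n_1}$$
with probability at least $1-e^{-3d}$. The top spectral gap of $\mathbb E\bar T_j$ is at least $1/d$. By the Davis–Kahan theorem, the top eigenvector $\hat v_j$ of $\bar T_j$ makes an angle $\phi_j\le Cd/\sqrt{n_1}$ with $v_j$.

After aligning phases, write $\hat v_j=v_j\cos\phi_j+g_j\sin\phi_j$. By unitary invariance, $g_j$ is uniform on the unit sphere of $v_j^\perp$, and the $g_j$ are independent. For fixed unit vectors $u\in\mathbb C^d$ and $a\in\mathbb C^m$, the sum $\sum_ja_ju^\dagger g_j$ has sub-Gaussian norm at most $C/\sqrt d$. Nets for $u$ and $a$ give $\|[g_1\cdots g_m]\|\le C$ with probability at least $1-e^{-3d}$.

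Let $u_1,\dots,u_m$ be the orthonormal columns of the polar factor of $[\hat v_1\cdots\hat v_m]$. Passing to the polar factor at most doubles the distance to the isometry $[v_1\cdots v_m]$. The phases of the $v_j$ do not affect the loss, so we choose them to match the $\hat v_j$. Taking $n_1=\lceil Cd^2/w_*\rceil$, we get
$$v_j=u_j+e_j,\qquad \|[e_1\cdots e_m]\|\le\zeta:=\sqrt{w_*}/100, \tag{15}$$
except with probability at most $(m+1)e^{-3d}\le e^{-d}$.

**Simultaneous calibration.** Since $2m\le d$, we can extend the $u_j$ to an orthonormal family by vectors $u_1',\dots,u_m'$. Let $Z_j$ and $X_j$ be the Pauli matrices on the plane with ordered basis $(u_j,u_j')$, and let $\Pi_j$ be the projector onto that plane. Fix a traceless Hermitian involution $M_\perp$ on the remaining $d-2m$ dimensions. Define
$$M(c)=\sum_jy_j\Big(c_jZ_j+\sqrt{1-c_j^2}\,X_j\Big)+M_\perp\in\mathcal R,\qquad G_i(c)=y_iv_i^\dagger M(c)v_i .$$
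We check the hypotheses of Lemma B.1 on the event (15), with $\alpha=1/10$ and $\omega=w_*/10$. On the cube $\mathcal I$ we have $w_*/2\le1-c_j^2\le2w_*$.

First, $(y_iM(c)-c_iI)u_i=\sqrt{1-c_i^2}\,u_i'$. Therefore
$$|G_i(c)-c_i|\le2\zeta\sqrt{2w_*}+2\zeta^2\le\omega .$$

Second, $\partial G_i/\partial c_j=y_iy_jv_i^\dagger B_jv_i$, where $B_j=Z_j-c_jX_j/\sqrt{1-c_j^2}$. We have $\|B_j\|\le\sqrt{2/w_*}$ and $u_j^\dagger B_ju_j=1$. So the diagonal entries of $G'$ are within $2\zeta\sqrt{2/w_*}$ of $1$.

An off-diagonal entry has absolute value at most $\sqrt{2/w_*}\,|\Pi_je_i|^2$. By (15), $\sum_j|\Pi_je_i|^2\le\zeta^2$ and $\sum_i|\Pi_je_i|^2\le2\zeta^2$. Bounding the norm by the row and column sums gives
$$\|G'-I\|\le(2\zeta+2\zeta^2)\sqrt{2/w_*}\le1/10 .$$

Apply Lemma B.1 with $n_2=\lceil10s/\epsilon^2\rceil$ queries of $m$ shots each. The values $y_j\hat y_j$ are then within $\epsilon/2$ of $1-\epsilon/2$ in root mean square, and hence within $\epsilon$ of $1$. Finally $1/w_*\le4\gamma^2/s\le4(1+1/s)$, so $m(n_1+n_2)\le Cm(d^2+\Psi)$. ∎

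### B.5 Realization by the periodic ansatz

**Lemma B.2.** *Almost surely over $U_1,U_2,\dots$, the map $\theta\mapsto W(\theta)$ is onto $SU(d)$ for all sufficiently large $p$.*

*Proof.* Split the circuit into blocks of $d^2-1$ layers. At $\theta=0$, the partial derivatives of a block, translated to the identity, are $-iH$ and independent Haar conjugates of $-iH$.

The adjoint representation of $SU(d)$ is irreducible. By analyticity, a Haar conjugate of $H$ therefore lies in any given proper subspace with probability zero. So these derivatives are almost surely linearly independent, and the image of each block contains a ball of positive radius in the bi-invariant metric.

In this metric, a product of balls is a ball whose radius is the sum of the radii. The radii are positive and i.i.d., so their sum eventually exceeds the diameter of $SU(d)$. ∎

## Appendix C: Proof of Theorem 4.4

Every measurement has a positive semidefinite density with respect to its trace measure. Condition on an outcome with density $E\succeq0$ and output $A$. Work in an eigenbasis of $A$, with eigenvalues $\lambda_i$, and put $p_i=|v_i|^2$. Then $v^\dagger Av=\sum_i\lambda_ip_i$.

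Under the prior, $p$ is uniform on the simplex, and the phases of the $v_i$ are independent and uniform. Averaging the likelihood $(v^{\otimes N})^\dagger Ev^{\otimes N}$ over the phases leaves a nonnegative combination of monomials $\prod_ip_i^{n_i}$ with $\sum_in_i=N$. So the posterior of $p$ is a mixture of Dirichlet distributions with parameters $(1+n_i)_i$.

Fix one component and put $D=N+d$. Since $\operatorname{tr}A=0$, the mean and variance of $v^\dagger Av$ are
$$\mu=\frac1D\sum_in_i\lambda_i,\qquad \sigma^2=\frac{\sum_i(1+n_i)(\lambda_i-\mu)^2}{D(D+1)} .$$
We have $\sum_in_i(\lambda_i-\mu)=d\mu$, so Cauchy–Schwarz gives
$$\sum_in_i(\lambda_i-\mu)^2\ge d^2\mu^2/N .$$
Also $\max_i|\lambda_i|\ge D|\mu|/N$, and trace zero implies $\sum_i\lambda_i^2\ge\frac d{d-1}\max_i\lambda_i^2$. Hence
$$\sum_i(\lambda_i-\mu)^2=d\mu^2+\sum_i\lambda_i^2\ge d\mu^2+\frac{d}{d-1}\frac{D^2\mu^2}{N^2}.$$
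Adding the two bounds gives $\sigma^2\ge a\mu^2$. The mean square error in this component is therefore at least
$$(\mu-1)^2+a\mu^2\ge\frac a{1+a}.$$

For equality, use the covariant measurement [18]. Its effects on the symmetric subspace are $\binom{N+d-1}N(uu^\dagger)^{\otimes N}\,du$. On outcome $u$, output the multiple of $uu^\dagger-I/d$ for which $\mu=1/(1+a)$. The posterior has the single component $n=(N,0,\dots,0)$, and every inequality above is an equality.

If $A\in\gamma\mathcal R$, then $\lambda_i^2=\gamma^2$ for all $i$, so $\sigma^2=(\gamma^2-\mu^2)/(D+1)$. Minimizing $(\mu-1)^2+\sigma^2$ over real $\mu$ gives $\gamma^2/(D+1)-1/D$. ∎
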